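# Optimization over Graphs under Error Bound Conditions: Optimal Linear Rates in Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a graph of bounded degree minimize a coercive, partially separable, possibly nonconvex sum of smooth terms and convex regularizers. We assume that the Luo–Tseng error bound holds on the whole initial sublevel set, relative to the set of global minimizers, with condition number $Q$. The proximal gradient method then reduces the optimality gap by a factor $\epsilon$ in $O(Q^2\log(1/\epsilon))$ communication rounds. We determine how far randomized algorithms with unlimited local computation and message size can improve on this, for large $Q$ and small $\epsilon$. On trees, planar graphs and grids of fixed dimension, the optimal number of rounds is $\Theta(\min\{\mathrm{diam},\,Q^{2/3}\log(1/\epsilon)\})$. On every graph with $N$ nodes, this formula is correct within a factor $O(\log N)$. On some exponentially large networks, no algorithm improves on $Q^2\log(1/\epsilon)$. The bounds transfer to asynchronous executions with bounded delays, and have sharp analogues under Hölderian error bounds.

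**Index Terms.** Asynchronous algorithms; error bounds; lower bounds; multi-agent systems; nonconvex optimization.

## I. INTRODUCTION

We ask how much communication is needed to solve

$$
\min_{\mathbf x_i\in\mathcal X_i,\ i\in\mathcal N}\quad V(\mathbf x)\triangleq\underbrace{\sum_{i=1}^N f_i(\mathbf x_{\mathcal N_i})}_{F(\mathbf x)}+\underbrace{\sum_{i=1}^N g_i(\mathbf x_i)}_{G(\mathbf x)}. \tag{P}
$$

The agents $\mathcal N=\{1,\dots,N\}$ are the nodes of a connected undirected graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $\rho\triangleq\max_i|\mathcal N_i|$. Agent $i$ is given a smooth, possibly nonconvex function $f_i$, a convex function $g_i$, a convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$ and an initial block $\mathbf x_i^0$. It has to produce only its own block of the solution.

Cannelli, Facchinei, Scutari and Kungurtsev [1] introduced an asynchronous method for (P), called DAsyFLEXA. They proved that it converges linearly under the Luo–Tseng error bound [2], without convexity. Their agents know their functions entirely and solve subproblems exactly. Also, no agent needs the whole vector $\mathbf x$, so an accurate solution may be reached long before information crosses the network. Neither oracle lower bounds nor diameter bounds identify the best linear rate in this setting.

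### A. Major contributions

Let $L$ be a Lipschitz constant of the gradients $\nabla f_i$, let $\kappa$ be the error bound constant, and put $Q\triangleq\kappa L$. We take $V$ coercive and use the error bound in a uniform form: it holds on the initial sublevel set and measures the distance to the minimizers. We count communication rounds only, and we measure the error in expectation. For bounded $\rho$, large $Q$ and small $\epsilon$, we prove the following.

1. **Acceleration without convexity.** Exact minimization over random clusters needs $O(\beta Q^{2/3}\log(1/\epsilon))$ rounds. Here $\beta$ is the padding parameter of $\mathcal G$. It is $O(1)$ for trees, planar graphs and grids of fixed dimension, and $O(\log N)$ for every graph. DAsyFLEXA can need order $Q^2\log(1/\epsilon)$ sweeps even on a path, whatever its surrogates and stepsize.
2. **The exponent $2/3$ is optimal.** On every graph, every algorithm needs $\Omega(\min\{\mathrm{diam}\,\mathcal G,\ Q^{2/3}\log(1/\epsilon)\})$ rounds.
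3. **Some networks admit no acceleration.** There are networks with $\rho\le17$ on which every algorithm needs $\Omega(Q^2\log(1/\epsilon))$ rounds. For fixed $\epsilon$, this occurs with $\log N=O(Q^2)$ and cannot occur with $\log N=o(Q^2)$.

The hard instances are smooth and unconstrained, have blocks of dimension at most two, and have exactly one stationary point. They satisfy the assumptions on the problem made in [1].

The faster algorithm shares functions inside a cluster and solves nonconvex subproblems globally. We make no claim about its computational cost.

### B. Related works

We group earlier results by what they bound.

(a) *Rates under error bounds* [1]–[4]: The classical analysis of descent methods gives $O(Q^2\log(1/\epsilon))$ steps [2], [3]. To our knowledge, no better order was known for the nonconvex class studied here. For smooth convex problems, restarted acceleration gives $O(\sqrt Q\log(1/\epsilon))$ [4]. By Theorem 2, this rate is out of reach without convexity.

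(b) *Lower bounds for restricted algorithms* [5]–[9]: Carmon et al. [5] and Yue, Fang and Lin [6] bound the number of oracle calls, the latter under the Polyak–Łojasiewicz inequality. Our Example #2 adapts the chain of [5] and the geometric rescaling of [6]. The multi-round communication bounds in [7]–[9] concern consensus problems and restrict the updates to certain linear spans. We impose no such restriction and work in the LOCAL model of Linial [10]. A fixed chain is trivial in that model, because its solution can be written down in advance.

(c) *Decomposition methods* [11]–[15]: Overlapping Schwarz methods rest on decay of sensitivity, which is established for positive definite quadratics [11] and locally under second-order conditions [12]. Message passing over clusters is studied in [13]. Repeated exact optimization over random low-diameter regions is due to Jung, Kohli and Shah [14], for discrete graphical models. Balliu et al. [15] use repeated random clustering to find local optima with finite label sets. Algorithm 1 follows this idea. What is new is its global rate under an error bound, together with the matching lower bound.

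Our proofs also use padded decompositions [16]–[18], Ramanujan graphs [19], exact discrete Lagrangians [20], and the Modica–Mortola inequality [21].

Section II presents the two basic instances. Section III gives the algorithm and the results. All proofs are in the Appendix.

## II. MOTIVATING EXAMPLES

Both examples live on a path with agents $\ell=1,\dots,n$ and scalar unconstrained variables. Fix $\nu\in(0,1]$ and write

$$a_\ell\triangleq e^{-\nu\ell/2},\qquad u_\ell\triangleq x_\ell/a_\ell .$$

*Example #1 – A domain wall.* Consider the double well

$$
W(t)\triangleq\begin{cases}\frac14-\frac12t^2,&|t|\le\frac12,\\[2pt] \frac12(|t|-1)^2,&|t|\ge\frac12,\end{cases}
$$

and the interaction

$$
h(b,b')\triangleq\min\Big\{\int_0^1e^{-\nu s}\big(\tfrac12u'(s)^2+W(u(s))\big)\,ds:\ u\in H^1(0,1),\ u(0)=b,\ u(1)=b'\Big\}.
$$

For a sign $\sigma\in\{\pm1\}$ known only to agent 1, let

$$
V_\sigma(\mathbf x)\triangleq\sum_{\ell=1}^n a_{\ell-1}^2\,h(u_{\ell-1},u_\ell),\qquad u_0\triangleq\sigma. \tag{1}
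$$

The solution is $u_\ell\equiv\sigma$. A configuration that switches to $-\sigma$ near the left end contains a wall, which the decreasing weights push to the right with a force of order $\nu$. Its distance to the solution is of order $\nu^{-1/2}$. This suggests $Q\asymp\nu^{-3/2}$, while $\sigma$ has to travel a distance $1/\nu$. The variational definition of $h$ prevents walls from getting stuck between lattice sites.

*Example #2 – An activation front.* Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let

$$
\psi(s,t)\triangleq\tfrac12t^2-\Psi(s)(2+\sin t),\qquad
\varphi(\mathbf x)\triangleq\sum_{\ell=1}^na_\ell^2\,\psi(u_{\ell-1},u_\ell),\qquad u_0\triangleq1. \tag{2}
$$

We will show that $Q=O(\nu^{-1/2})$ here. Started at zero, a gradient method activates one coordinate per step. To force every algorithm to be as slow, we will couple many copies of this chain through an expander that hides the direction in which each copy must move.

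## III. DISTRIBUTED ALGORITHM AND COMPLEXITY BOUNDS

A number $\beta\ge1$ is a *padding parameter* of $\mathcal G$ if, for every $R>0$, there is a random partition of $\mathcal N$ into clusters of diameter at most $R$ (in the metric of $\mathcal G$) such that

$$
\Pr[\text{the ball of radius }t\text{ around }i\text{ meets two clusters}]\le\beta t/R\qquad\text{for all }i\in\mathcal N,\ t>0. \tag{3}
$$

One can take $\beta=O(\log N)$ for every graph [17]. One can take $\beta=O(1)$ for graphs that exclude a fixed minor, in particular trees and planar graphs [16], [18, Thm. 2]. Randomly shifted cubes give $\beta=O(1)$ for grids of fixed dimension.

Call $i$ a *boundary agent* if $\mathcal N_i$ meets two clusters.

> **Algorithm 1: Random cluster minimization with radius $R$**
>
> For $s=0,1,\dots$
>
> (S.1) Draw a fresh partition satisfying (3).
>
> (S.2) Let $\mathbf x^{s+1}$ minimize $V$ over $\mathcal X\triangleq\prod_i\mathcal X_i$, subject to $\mathbf x_i=\mathbf x_i^s$ for all boundary agents $i$.

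Every free block that enters $f_j$ belongs to the cluster of $j$. Hence (S.2) splits into one independent problem per cluster. Each member of a cluster collects that problem in $R+1$ rounds and solves it, breaking ties by a fixed rule.

### A. Assumptions

**Assumption A (On Problem (P)).**

- (A1) Each $\mathcal X_i$ is nonempty, closed and convex. Each $g_i:\mathcal X_i\to\mathbb R$ is convex and lower semicontinuous.
- (A2) Each $\nabla f_i$ is $L$-Lipschitz on $\prod_{j\in\mathcal N_i}\mathcal X_j$.
- (A3) $V$ is coercive on $\mathcal X$.

Each block enters at most $\rho$ terms of $F$, so $\nabla F$ is Lipschitz with constant $\bar L\triangleq\rho L$. Define the proximal gradient map and its residual by

$$
\mathsf P(\mathbf x)\triangleq\arg\min_{\mathbf y\in\mathcal X}\Big\{\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac{\bar L}2\|\mathbf y-\mathbf x\|^2+G(\mathbf y)\Big\},\qquad r(\mathbf x)\triangleq\bar L\,\|\mathbf x-\mathsf P(\mathbf x)\|.
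$$

In the smooth unconstrained case, $r=\|\nabla V\|$. Let $\mathcal X^\star$ be the set of global minimizers and $V^\star$ the minimum.

**Assumption B (Uniform error bound).** The initial point $\mathbf x^0\in\mathcal X$ satisfies $V(\mathbf x^0)-V^\star\le\Delta$, and

$$
d(\mathbf x,\mathcal X^\star)\le\kappa\,r(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal X\text{ with }V(\mathbf x)\le V(\mathbf x^0). \tag{4}
$$

We take $Q=\kappa L\ge1$. Condition (4) excludes nonoptimal stationary points from the sublevel set. Remark 7 treats the local form of the error bound used in [1].

**On the algorithms.** An algorithm is *$T$-local* if the output $\widehat{\mathbf x}_i\in\mathcal X_i$ of each agent $i$ is a function of:

- the data $(f_j,g_j,\mathcal X_j,\mathbf x_j^0)$ of the agents within distance $T$ of $i$;
- the index $i$, the graph and the constants of the problem class;
- a random seed common to all agents.

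These are exactly the outputs computable in $T$ rounds with unlimited messages and computation.

Let $\mathsf T(\mathcal G,Q,\epsilon)$ be the least $T$ for which some $T$-local algorithm achieves $\mathbb E[V(\widehat{\mathbf x})-V^\star]\le\epsilon\Delta$ on every instance on $\mathcal G$ that satisfies A and B. Rescaling $V$ and $\mathbf x$ changes $L$ and $\Delta$ arbitrarily and preserves $Q$, so $\mathsf T$ depends on $(L,\kappa,\Delta)$ only through $Q$. Clearly $\mathsf T\le\mathrm{diam}\,\mathcal G$.

### B. Convergence analysis

Below, $c$ and $C$ denote positive absolute constants, which may change from line to line. The first theorem shows that the guaranteed progress of one step grows with the *cube* of the cluster radius.

**Theorem 1.** *Let Assumptions A and B hold, and let $\beta$ be a padding parameter of $\mathcal G$.*

*(a) If $R\ge512\rho\beta m$ for an integer $m\ge1$, then Algorithm 1 satisfies*

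$$
\mathbb E\big[V(\mathbf x^{s+1})-V^\star\mid\mathbf x^s\big]\le\Big(1-\frac{m^3}{4m^3+\rho^2Q^2}\Big)\big(V(\mathbf x^s)-V^\star\big). \tag{5}
$$

*(b) There is a constant $C_\rho$, depending only on $\rho$, such that for $\epsilon\in(0,\frac12]$,*

$$\mathsf T(\mathcal G,Q,\epsilon)\le C_\rho\min\big\{\beta Q^{2/3},\ \sqrt\beta\,Q,\ Q^2\big\}\log(1/\epsilon).$$

The instances in the next two theorems are smooth, unconstrained and have $G=0$. They satisfy A and B, have a unique stationary point, and obey the inequality in (4) on the whole space.

**Theorem 2.** *Let $Q\ge C$, let $\mathcal G$ be any connected graph, and let $0\le T<\mathrm{diam}\,\mathcal G$ be an integer. For every $T$-local algorithm there is an instance on $\mathcal G$, with scalar blocks, such that*

$$\mathbb E[V(\widehat{\mathbf x})-V^\star]\ge c\,\Delta\exp\big(-CT/Q^{2/3}\big).$$

**Theorem 3.** *Let $Q\ge C$ and let $T\ge0$ be an integer.*

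*(a) There is a graph with $\rho\le17$ and $\log N\le C(T+\log Q)$ with the following property. For every $T$-local algorithm there is an instance on it, with two-dimensional blocks, such that*

$$\mathbb E[V(\widehat{\mathbf x})-V^\star]\ge c\,\Delta\exp\big(-CT/Q^2\big).$$

*(b) There is an instance on a path such that, for every $B\ge N$, some delay-free schedule of period $B$ leaves DAsyFLEXA with at least this error after $TB$ iterations. This holds for every stepsize and all surrogates satisfying [1, Assumption C].*

Combining the three theorems gives the optimal rates.

**Corollary 4.** *Let $Q\ge C$ and $0<\epsilon\le c$.*

*(a) On graphs with bounded $\rho$ and bounded $\beta$,*

$$\mathsf T(\mathcal G,Q,\epsilon)=\Theta\big(\min\{\mathrm{diam}\,\mathcal G,\ Q^{2/3}\log(1/\epsilon)\}\big).$$

*On all graphs with bounded $\rho$, this holds within a factor $O(\log N)$.*

*(b) The supremum of $\mathsf T$ over graphs with $\rho\le17$ is $\Theta(Q^2\log(1/\epsilon))$.*

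*(c) Fix $\epsilon$, let $Q\to\infty$, and consider graphs with $\rho\le17$. Some of them with $\log N=O(Q^2)$ have $\mathsf T=\Omega(Q^2)$. All of those with $\log N=o(Q^2)$ have $\mathsf T=o(Q^2)$.*

We do not determine the exact dependence on $N$ between these regimes.

The same constructions settle the Hölderian case.

**Theorem 5.** *Fix $\theta\in(0,1)$ and $L,\kappa,\Delta>0$. Keep Assumptions A and B, with $r(\mathbf x)$ replaced by $r(\mathbf x)^\theta$ in (4). As $\epsilon\to0$, the optimal number of rounds is*

$$\Theta\big(\min\{\mathrm{diam}\,\mathcal G,\ \epsilon^{-(1-\theta)/(1+2\theta)}\}\big)$$

*on graphs with bounded $\rho$ and $\beta$. Its supremum over graphs with $\rho\le17$ is $\Theta(\epsilon^{-(1-\theta)/\theta})$.*

We now turn to the asynchronous model of [1, Assumption D]. One agent is activated per iteration, every agent is activated in any $B\ge N$ consecutive iterations, and delays are at most $D\le B$. We let the activated agent replace its memory by any function of that memory and of the delayed memories of the agents within two hops. DAsyFLEXA has this form.

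**Proposition 6.** *Under every such schedule, a $T$-local algorithm with $T\ge1$ can be executed in $2BT$ iterations. Conversely, for every $B\ge N$ there is an admissible delay-free schedule under which the output of any algorithm after $k$ iterations is $2\rho^2\lceil k/B\rceil$-local.*

Thus, for bounded $\rho$ and $\mathsf T\ge4\rho^2$, the optimal worst-case number of asynchronous iterations is $\Theta(B\,\mathsf T)$.

**Remark 7.** Keep Assumption A, and replace B by the local conditions of [1], written with the residual $r$:

- the bound (4) holds relative to the set of all stationary points, and only where $r(\mathbf x)$ is small;
- stationary points with different values are a fixed distance apart.

Then (5) remains true with $V^\star$ replaced by any stationary value $\bar V$, provided $V(\mathbf x^s)-\bar V$ is nonnegative and small enough.

## IV. APPENDIX

### A. Notation

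Norms are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$. We write $\mathbf x^+$ for the result of one step of Algorithm 1 from $\mathbf x\in\mathcal X$, and

$$\Gamma(\mathbf x)\triangleq\mathbb E[V(\mathbf x)-V(\mathbf x^+)]$$

for the expected gain. We use two standard consequences of the descent lemma: for $\mathbf x,\mathbf y\in\mathcal X$,

$$
V(\mathbf x)-V(\mathsf P(\mathbf x))\ge\frac{\bar L}2\|\mathbf x-\mathsf P(\mathbf x)\|^2=\frac{r(\mathbf x)^2}{2\bar L},\qquad
V(\mathsf P(\mathbf x))\le V(\mathbf y)+\bar L\|\mathbf y-\mathbf x\|^2. \tag{6}
$$

### B. Preliminaries

We compare $\mathbf x^+$ with a point obtained by letting each agent follow a given path for a random length of time. The first lemma constructs these times.

**Lemma 8.** *Let $w\ge4$ be an integer and let $R\ge8\beta w$. Jointly with the partition, one can define random variables $\tau_i$, $i\in\mathcal N$, such that:*

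*(i) each $\tau_i$ is uniform on $(0,1)$;*

*(ii) $\tau_i\ge\frac12$ whenever $i$ is a boundary agent;*

*(iii) for adjacent $i,j$, the pair $(\tau_i,\tau_j)$ is exchangeable and $|\tau_i-\tau_j|\in\{0,1/w\}$.*

*Proof.* Let $\phi_i$ be the minimum of $2w$ and the distance from $i$ to the set of boundary agents. If $\phi_i<2w$, the ball of radius $2w$ around $i$ meets two clusters. So (3) gives $\Pr[\phi_i<2w]\le\frac14$.

Let $U,U'$ be uniform on $(0,1)$, independent of each other and of the partition. Put $\xi_i\triangleq\phi_i+2wU$. The distribution function $K_i$ of $\xi_i$ is $\frac1{2w}$-Lipschitz, so $v_i\triangleq1-K_i(\xi_i)$ is uniform on $(0,1)$.

For a boundary agent, $K_i(\xi_i)\le K_i(2w)\le\Pr[\phi_i<2w]$, hence $v_i\ge\frac34$. For adjacent $i,j$ we always have $|\xi_i-\xi_j|\le1$. Therefore

$$K_i(\xi_i)\le K_j(\xi_i+1)\le K_j(\xi_j+2)\le K_j(\xi_j)+1/w ,$$

and by symmetry $|v_i-v_j|\le1/w$.

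Set $k_i\triangleq\lfloor wv_i\rfloor$ and $\tau_i\triangleq(k_i+U')/w$. Then (i) holds, and (ii) follows from $\tau_i\ge v_i-1/w$. For adjacent $i,j$, the integers $k_i,k_j$ have the same law and differ by at most one. So, for every integer $k$,

$$\Pr[k_i=k,\,k_j=k+1]-\Pr[k_i=k+1,\,k_j=k]=\Pr[k_i\le k]-\Pr[k_j\le k]=0 .$$

This proves (iii). ∎

Exchangeability cancels the first-order cost of stopping different agents at different times. This replaces convexity in the next lemma.

**Lemma 9.** *Let $w$ and $R$ be as in Lemma 8. Take points $\mathbf p^0=\mathbf x,\mathbf p^1,\dots,\mathbf p^k$ in $\mathcal X$ and weights $\frac12\ge\pi_0\ge\dots\ge\pi_{k-1}\ge0$. Put $\mu_l\triangleq\#\{l':|\pi_{l'}-\pi_l|\le1/w\}$. Then*

$$
\Gamma(\mathbf x)\ge\sum_{l=0}^{k-1}\Big(\pi_l\big(V(\mathbf p^l)-V(\mathbf p^{l+1})\big)-\frac{2\rho\bar L\mu_l}{w}\|\mathbf p^{l+1}-\mathbf p^l\|^2\Big). \tag{7}
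$$

*Proof.* For $s\in\mathbb R$, let

$$\mathbf y(s)\triangleq\mathbf x+\sum_l\mathbb 1\{s<\pi_l\}(\mathbf p^{l+1}-\mathbf p^l).$$

The weights are nonincreasing, so $\mathbf y(s)$ is always one of the points $\mathbf p^l$, and

$$\int_0^1V(\mathbf y(s))\,ds=V(\mathbf x)-\sum_l\pi_l\big(V(\mathbf p^l)-V(\mathbf p^{l+1})\big). \tag{8}$$

Define $\mathbf z\in\mathcal X$ by $\mathbf z_i\triangleq\mathbf y_i(\tau_i)$. By (ii), $\mathbf z$ agrees with $\mathbf x$ on the boundary agents. Hence $V(\mathbf x^+)\le V(\mathbf z)$.

Fix $j$, regard $f_j$ as a function of the full vector, and expand it around $\mathbf y(\tau_j)$. With $\mathbf e_{ij}\triangleq\mathbf y_i(\tau_i)-\mathbf y_i(\tau_j)$,

$$
f_j(\mathbf z)\le f_j(\mathbf y(\tau_j))+\sum_{i\in\mathcal N_j\setminus\{j\}}\Big(\langle\nabla_{\mathbf x_i}f_j(\mathbf y(\tau_j)),\mathbf e_{ij}\rangle+\frac L2\|\mathbf e_{ij}\|^2\Big).
$$

Exchanging $\tau_i$ and $\tau_j$ changes the sign of $\mathbf e_{ij}$. By (iii),

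$$
\mathbb E\langle\nabla_{\mathbf x_i}f_j(\mathbf y(\tau_j)),\mathbf e_{ij}\rangle=\tfrac12\,\mathbb E\langle\nabla_{\mathbf x_i}f_j(\mathbf y(\tau_j))-\nabla_{\mathbf x_i}f_j(\mathbf y(\tau_i)),\mathbf e_{ij}\rangle .
$$

By (A2), the expectation of each summand is therefore at most

$$
L\,\mathbb E\|\mathbf y_{\mathcal N_j}(\tau_i)-\mathbf y_{\mathcal N_j}(\tau_j)\|^2\le2L\int_0^1\|\mathbf y_{\mathcal N_j}(s)-\mathbf y_{\mathcal N_j}(s+\tfrac1w)\|^2ds .
$$

The last inequality follows from (i) by separating the cases $\tau_j=\tau_i+1/w$ and $\tau_i=\tau_j+1/w$.

Sum over $i$ and $j$. Each block lies in at most $\rho$ neighborhoods, and $\mathbb E\,g_i(\mathbf z_i)=\int_0^1g_i(\mathbf y_i(s))\,ds$. We obtain

$$\mathbb E\,V(\mathbf z)\le\int_0^1V(\mathbf y(s))\,ds+2\rho\bar L\int_0^1\|\mathbf y(s)-\mathbf y(s+\tfrac1w)\|^2ds .$$

By the Cauchy–Schwarz inequality, the last integrand is at most

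$$\sum_l\mathbb 1\{s<\pi_l\le s+\tfrac1w\}\,\mu_l\|\mathbf p^{l+1}-\mathbf p^l\|^2 .$$

Integrating and using (8) gives (7). ∎

### C. Proof of Theorem 1

Write $\mathbf x=\mathbf x^s$, $\Gamma=\Gamma(\mathbf x)$ and $E=V(\mathbf x)-V^\star$. Neither Algorithm 1 nor $\mathsf P$ increases $V$, so (4) applies at all iterates. Put $w=64\rho m$ and $k=m^2$.

**Step 1 – One cluster step competes with $m^2$ gradient steps.** Let $\mathbf p^0=\mathbf x$, $\mathbf p^{l+1}=\mathsf P(\mathbf p^l)$, and $\delta_l\triangleq V(\mathbf p^l)-V(\mathbf p^{l+1})\ge0$. For $l<k$ choose $\pi_l=\frac12-\frac l{8k}>\frac38$. Then $\mu_l\le1+16k/w$, and (6) gives

$$\frac{2\rho\bar L\mu_l}w\|\mathbf p^{l+1}-\mathbf p^l\|^2\le\frac{4\rho}w\Big(1+\frac{16k}w\Big)\delta_l=\Big(\frac1{16m}+\frac1{64\rho}\Big)\delta_l\le\frac{\delta_l}8 .$$

So the $l$-th term of (7) is at least $\delta_l/4$, and $\sum_{l<k}\delta_l\le4\Gamma$. By (6), some $t<k$ satisfies

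$$r(\mathbf p^t)^2\le8\bar L\,\Gamma/m^2. \tag{9}$$

**Step 2 – A final jump.** Take any $\mathbf y\in\mathcal X$ and apply Lemma 9 to the path $\mathbf p^0,\dots,\mathbf p^t,\mathbf y$. Keep the weights of the first $t$ steps, and give the last step the weight $\frac14$. This weight is more than $\frac18\ge\frac1w$ away from all the others. So its multiplicity is one, and the earlier terms are still at least $\delta_l/4$. Multiplying (7) by 4 yields

$$V(\mathbf x)-V(\mathbf y)\le4\Gamma+\frac{\bar L}{8m}\|\mathbf y-\mathbf p^t\|^2\qquad\text{for all }\mathbf y\in\mathcal X. \tag{10}$$

The error bound has not been used so far. Now let $\mathbf y$ be a minimizer nearest to $\mathbf p^t$. By (4), (9) and (10),

$$E\le\big(4+\rho^2Q^2/m^3\big)\Gamma,$$

which is (5).

**Step 3 – Counting rounds.** With $m=\lceil(\rho Q)^{2/3}\rceil$ and $R=512\rho\beta m$, the factor in (5) is at most $\frac45$. This gives the first bound in (b).

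For the third bound, iterate $\mathsf P$, at two rounds per step. By (4) and (6), the next gap $E'$ satisfies

$$E'\le\bar L\kappa^2r(\mathbf x)^2\le2\rho^2Q^2(E-E').$$

So each step multiplies the gap by at most $1-(1+2\rho^2Q^2)^{-1}$.

For the second bound we may assume $Q\ge\sqrt\beta$, since otherwise it follows from the third. Now set

$$w=\big\lceil4\rho^{3/2}Q/\sqrt\beta\,\big\rceil,\qquad k=\lceil\beta w\rceil,\qquad R=8\beta w.$$

Run $t$ steps of $\mathsf P$, with $t$ uniform on $\{0,\dots,k-1\}$, and then one cluster step. By (6), $\mathbb E\,r(\mathbf p^t)^2\le2\bar LE/k$. Apply Lemma 9 at $\mathbf p^t$ to a single jump to a nearest minimizer, with weight $\frac12$. The expected new gap is at most

$$\frac E2+\frac{2\rho\bar L\kappa^2}w\cdot\frac{2\bar LE}k=\Big(\frac12+\frac{4\rho^3Q^2}{wk}\Big)E\le\frac34E .$$

This phase takes at most $C_\rho\sqrt\beta\,Q$ rounds. ∎

### D. Proof of Theorem 2

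We analyze Example #1. The definition of $W$ gives directly that $W'$ is 1-Lipschitz, $W'^2\le2W$, and $W(t)\ge\frac14(|t|-1)^2$.

**Step 1 – Smoothness.** In the definition of $h$, write $u(s)=(1-s)b+sb'+\xi(s)$, with $\xi\in H_0^1(0,1)$ normed by $\|\xi'\|_{L^2}$. The integral has a $C$-Lipschitz gradient in $(b,b',\xi)$. By the Poincaré inequality, it is strongly convex in $\xi$ with modulus $e^{-1}-\pi^{-2}>0$.

The minimizer is therefore unique and $C$-Lipschitz in $(b,b')$. By the envelope theorem, $\nabla h$ is $C$-Lipschitz. The Euler–Lagrange equation and an integration by parts give

$$u''=\nu u'+W'(u),\qquad\partial_bh=-u'(0),\qquad\partial_{b'}h=e^{-\nu}u'(1). \tag{11}$$

Since $a_{\ell-1}^2/a_\ell^2\le e$, every term of (1) has a $C$-Lipschitz gradient in $\mathbf x$.

Given $\mathbf x$, concatenate the minimizers into a continuous function $u$ on $[0,n]$ with $u(\ell)=u_\ell$. Put $\mathcal E\triangleq\frac12u'^2+W(u)$, and set $u'(n^+)\triangleq0$. Then

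$$V_\sigma(\mathbf x)=\int_0^ne^{-\nu s}\mathcal E(s)\,ds,\qquad\partial_\ell V_\sigma(\mathbf x)=a_\ell\big(u'(\ell^-)-u'(\ell^+)\big). \tag{12}$$

The minimum is $0$, attained at $x_\ell^\star=\sigma a_\ell$.

**Step 2 – The gradient controls the value.** Let $H(s)\triangleq e^{-\nu s}(\frac12u'^2-W(u))$. By (11), $H'=\nu e^{-\nu s}\mathcal E$ between consecutive integers. We have $H(0^+)\ge0$ because $W(\sigma)=0$, and $H(n^-)\le\frac12a_n^2u'(n^-)^2$. Integrating $H'$ and using (12),

$$
\nu V_\sigma\le\sum_{\ell=1}^n\frac{a_\ell^2}2\big(u'(\ell^-)^2-u'(\ell^+)^2\big)=\sum_{\ell=1}^n\partial_\ell V_\sigma\cdot a_\ell\,\frac{u'(\ell^-)+u'(\ell^+)}2. \tag{13}
$$

On each interval $I=(\ell-1,\ell)$, (11) gives

$$\sup_I|u'|\le\int_I(|u'|+|u''|)\le\int_I\big(2|u'|+\sqrt{2W(u)}\big)\le\Big(10\int_I\mathcal E\Big)^{1/2}.$$

Consequently,

$$\sum_{\ell=1}^n a_\ell^2\Big(\frac{u'(\ell^-)+u'(\ell^+)}2\Big)^2\le5(1+e)V_\sigma\le20V_\sigma .$$

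The Cauchy–Schwarz inequality in (13) now yields

$$V_\sigma(\mathbf x)\le20\,\nu^{-2}\|\nabla V_\sigma(\mathbf x)\|^2. \tag{14}$$

**Step 3 – The value controls the distance.** We use the Modica–Mortola inequality $\mathcal E\ge|u'|\sqrt{2W(u)}$. It gives

$$
\int_0^\ell\mathcal E\ge\frac1{\sqrt2}\,\Big|\int_\sigma^{u_\ell}\big||t|-1\big|\,dt\Big|\ge\frac{(u_\ell-\sigma)^2}{12}. \tag{15}
$$

For the last step, take $\sigma=1$ by symmetry. The absolute value of the integral equals $\frac12(u_\ell-1)^2$ if $u_\ell\ge0$. It is at least $\frac12$ if $-1\le u_\ell\le0$, and it equals $1+\frac12(u_\ell+1)^2$ if $u_\ell\le-1$. In all cases it is at least $\frac18(u_\ell-1)^2$.

Multiply (15) by $a_\ell^2$, sum over $\ell$, and use $\sum_{\ell\ge s}e^{-\nu\ell}\le2e^{-\nu s}/\nu$. Together with (14), this gives

$$\|\mathbf x-\mathbf x^\star\|^2\le\frac{24}\nu V_\sigma(\mathbf x),\qquad\|\mathbf x-\mathbf x^\star\|\le22\,\nu^{-3/2}\|\nabla V_\sigma(\mathbf x)\|. \tag{16}$$

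So $V_\sigma$ is coercive and satisfies a global error bound. Choosing $\nu=(C/Q)^{2/3}$ makes its condition number at most $Q$.

**Step 4 – Indistinguishability.** Take $n=T+2$ and place the chain on a shortest path of $\mathcal G$ with $T+1$ edges. Agent $\ell$ holds the $\ell$-th term of (1) and starts at $x_\ell^0=a_\ell$. Every other agent $i$ holds $\frac12x_i^2$ and starts at $0$. These extra terms preserve (16). The initial gap is $h(\sigma,1)\le3\triangleq\Delta$, by linear interpolation.

Only the data of agent 1 depend on $\sigma$, and agent $n$ is at distance $T+1$ from it. So the law of $\widehat x_n$ does not depend on $\sigma$. For one of the two signs, $\sigma\widehat x_n\le0$ with probability at least $\frac12$. On this event, (12) and (15) give $V(\widehat{\mathbf x})\ge e^{-\nu n}/12$. Hence $\mathbb E[V(\widehat{\mathbf x})-V^\star]\ge c\Delta e^{-\nu T}$. ∎

### E. Proof of Theorem 3

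Take $n=T+1+\lceil1/\nu\rceil$, so that

$$\sum_{\ell=T+2}^na_\ell^2\ge\nu^{-1}e^{-\nu T-3}. \tag{17}$$

We will show that the instances below have condition number at most $C\nu^{-1/2}$. The theorem then follows with $\nu=(C/Q)^2$.

**Step 1 – The scalar chain.** Let $t_\star\in(0.7,0.8)$ solve $t=\cos t$, and put $z_\ell^\star\triangleq t_\star a_\ell$. The function $t-\cos t$ is strictly increasing, has positive derivative at $t_\star$, and grows linearly. Hence $(t-\cos t)/(t-t_\star)\ge c$ for $t\ne t_\star$. Since $\Psi\le1$, it follows that $\psi(s,t)-\psi(t_\star,t_\star)\ge c(t-t_\star)^2$. Also $\psi\ge-3$ and $\psi(s,0)\le0$. Therefore

$$\varphi(\mathbf x)-\varphi(\mathbf z^\star)\ge c\|\mathbf x-\mathbf z^\star\|^2,\qquad\varphi(\mathbf 0)-\varphi(\mathbf z^\star)\le3/\nu. \tag{18}$$

We have $\partial_\ell\varphi=a_\ell\eta_\ell$, where

$$\eta_\ell=u_\ell-\Psi(u_{\ell-1})\cos u_\ell-e^{-\nu}\Psi'(u_\ell)(2+\sin u_{\ell+1}),$$

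and the last term is absent for $\ell=n$.

Let $j$ be the first index with $u_j<\frac12$, or $j=n+1$ if there is none. For $\ell<j$ we have $\eta_\ell=u_\ell-\cos u_\ell$, so $|u_\ell-t_\star|\le C|\eta_\ell|$. For $\ell\ge j$ we use $|u_\ell-t_\star|\le|\eta_\ell|+C$. If $j\le n$, then $\eta_j\le\frac12-\cos\frac12<-\frac13$, and so

$$\sum_{\ell\ge j}a_\ell^2\le2a_j^2/\nu\le18\,\|\nabla\varphi\|^2/\nu .$$

Adding these estimates gives

$$\|\mathbf x-\mathbf z^\star\|\le C\nu^{-1/2}\|\nabla\varphi(\mathbf x)\|. \tag{19}$$

**Step 2 – Proof of (b).** Give agent $\ell$ the $\ell$-th term of (2), which has a $C$-Lipschitz gradient. Start at $\mathbf 0$ and take $\Delta=3/\nu$. In each period, activate the agents in the order $n,n-1,\dots,1$, and give the remaining activations to agent 1.

If $\ell\ge2$ and $x_{\ell-1}=x_\ell=0$, then $\partial_\ell\varphi=0$. The subproblem of DAsyFLEXA is strongly convex and has gradient $\partial_\ell\varphi$ at the current point, so agent $\ell$ does not move. After $T$ periods, $x_\ell=0$ for all $\ell>T$. Now (17) and (18) prove (b).

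**Step 3 – A symmetric extension.** Let $\omega\triangleq e^{2\pi\mathrm i/3}$. For $Z\in\mathbb C^2\setminus\{0\}$ define

$$\chi(Z)\triangleq1-\Psi\big(\|\mathrm{Im}\,Z\|^2/\|Z\|^2\big),\qquad\tilde\psi(Z)\triangleq\sum_{k=0}^2\chi(\omega^kZ)\,\psi\big(\mathrm{Re}(\omega^kZ)\big),$$

and let $\tilde\psi(0)\triangleq0$. Then $\tilde\psi(\omega Z)=\tilde\psi(Z)$.

The function $\psi$ has a bounded Hessian, and it vanishes at $0$ together with its gradient. The function $\chi$ is smooth and homogeneous of degree zero. By the product rule, $\tilde\psi$ has a bounded Hessian away from $0$, and its gradient tends to zero at $0$. So $\nabla\tilde\psi$ is $C$-Lipschitz.

For real $Z\neq0$, the ratio in the definition of $\chi$ equals $0$ at $Z$ and $\frac34$ at $\omega Z$ and $\omega^2Z$. Thus $\tilde\psi=\psi\circ\mathrm{Re}$ near $Z$.

Define $\tilde\varphi$ on $\mathbb C^n$ by (2), with $\tilde\psi$ in place of $\psi$. Its gradient has an absolute Lipschitz constant $L_0$. At real points, $\tilde\varphi=\varphi$ and $\nabla\tilde\varphi=\nabla\varphi$.

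**Step 4 – Coupling through an expander.** By [19], for every prime $q>13$ with $q\equiv1\pmod4$ there is a connected 14-regular graph with at most $q^3$ vertices, girth at least $2\log_{13}q$, and second largest adjacency eigenvalue at most $2\sqrt{13}$. The prime number theorem for arithmetic progressions provides such a $q$ in $(13^{T+2},C\,13^{T+2})$. We obtain a graph $\mathcal H$ with $M\le e^{C(T+1)}$ vertices, girth larger than $2T+3$, and Laplacian spectral gap larger than 6.

By Petersen's theorem, a regular graph of even degree has a spanning 2-regular subgraph. Let $\mathcal H_2$ be such a subgraph of $\mathcal H$, and let $\mathcal H_1$ consist of the other edges. The Laplacian of $\mathcal H_2$ has norm at most 4, so $\mathcal H_1$ has spectral gap larger than 2.

For $\mathbf y\in\mathbb C^M$, let

$$S(\mathbf y)\triangleq\sum_{vv'\in\mathcal H_1}|y_v-y_{v'}|^2+\sum_{vv'\in\mathcal H_2}|y_v-\overline{y_{v'}}|^2 .$$

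This form vanishes on real constant vectors, and

$$S(\mathbf y)\ge2\,d(\mathbf y,\mathbb R\mathbf 1)^2. \tag{20}$$

Indeed, on real parts $S$ is the Laplacian form of $\mathcal H$. On imaginary parts it is the Laplacian of $\mathcal H_1$ plus the signless Laplacian of $\mathcal H_2$. The latter is positive semidefinite and has $\mathbf 1$ as an eigenvector with eigenvalue 4.

For $\mathbf y=(y_{v,\ell})\in\mathbb C^{M\times n}$, define

$$\mathcal V(\mathbf y)\triangleq\sum_v\tilde\varphi(\mathbf y_{v,\cdot})+\frac{L_0+1}4\sum_\ell S(\mathbf y_{\cdot,\ell}).$$

Decompose $\mathbf y=\mathbf 1\otimes\mathbf z+\mathbf y^\perp$ orthogonally, with $\mathbf z=\frac1M\sum_v\mathrm{Re}\,\mathbf y_{v,\cdot}$. The first sum in $\mathcal V$ has an $L_0$-Lipschitz gradient, which equals $\mathbf 1\otimes\nabla\varphi(\mathbf z)$ at $\mathbf 1\otimes\mathbf z$. The second sum is a quadratic form in $\mathbf y^\perp$ alone. With (20), this gives

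$$
\begin{aligned}
\mathcal V(\mathbf y)&\ge M\varphi(\mathbf z)+\tfrac12\|\mathbf y^\perp\|^2,\\
\langle\nabla\mathcal V(\mathbf y),\mathbf y^\perp\rangle&\ge\|\mathbf y^\perp\|^2,\\
\sqrt M\,\|\nabla\varphi(\mathbf z)\|&\le\|\nabla\mathcal V(\mathbf y)\|+L_0\|\mathbf y^\perp\| .
\end{aligned}
$$

The second line implies $\|\mathbf y^\perp\|\le\|\nabla\mathcal V(\mathbf y)\|$. Put $\mathbf y^\star\triangleq\mathbf 1\otimes\mathbf z^\star$. By (18) and (19),

$$\mathcal V(\mathbf y)-\mathcal V(\mathbf y^\star)\ge c\|\mathbf y-\mathbf y^\star\|^2,\qquad\|\mathbf y-\mathbf y^\star\|\le C\nu^{-1/2}\|\nabla\mathcal V(\mathbf y)\|. \tag{21}$$

The gap at $\mathbf 0$ is at most $\Delta\triangleq3M/\nu$.

**Step 5 – Hiding the solution.** Let $\mathcal G$ be the Cartesian product of $\mathcal H$ with the path on $n$ nodes. It has $\rho\le17$ and $\log N=\log(Mn)\le C(T+\log Q)$.

Draw independent uniform $\sigma_v\in\{1,\omega,\omega^2\}$. Define

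$$V(\mathbf x)\triangleq\mathcal V(\mathbf y),\qquad y_{v,\ell}=\overline{\sigma_v}\,x_{v,\ell},\qquad\mathbf x^0=\mathbf 0 .$$

The change of variables is an isometry, so (21) is preserved. The solution is $x^\star_{v,\ell}=\sigma_vt_\star a_\ell$.

Agent $(v,\ell)$ holds the $\ell$-th term of the $v$-th chain and half of each incident edge term. Its function has a $C$-Lipschitz gradient. By the symmetry of $\tilde\psi$, the chain terms with $\ell\ge2$ do not depend on $\sigma$. The edge terms are multiples of

$$|x_{v,\ell}-\sigma_v\overline{\sigma_{v'}}\,x_{v',\ell}|^2\quad(vv'\in\mathcal H_1),\qquad|x_{v,\ell}-\sigma_v\sigma_{v'}\,\overline{x_{v',\ell}}|^2\quad(vv'\in\mathcal H_2).$$

Fix an agent $(v,\ell)$ with $\ell\ge T+2$. It is more than $T$ hops from the first layer. So it sees $\sigma$ only through the coefficients of edges inside the ball of radius $T+1$ around $v$ in $\mathcal H$. By the girth bound, this ball induces a tree.

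Set $\zeta_v=\omega$. Extend $\zeta$ over the tree by copying it across edges of $\mathcal H_1$ and conjugating it across edges of $\mathcal H_2$. Set $\zeta=1$ elsewhere. The map $\sigma\mapsto\zeta\sigma$ preserves the law of $\sigma$ and every coefficient that the agent sees, and it multiplies $\sigma_v$ by $\omega$. Hence $\sigma_v$ is uniform conditionally on $\widehat x_{v,\ell}$, and

$$\mathbb E|\widehat x_{v,\ell}-x_{v,\ell}^\star|^2\ge t_\star^2a_\ell^2 .$$

Sum over these agents and use (17) and (21). On average over $\sigma$,

$$\mathbb E[V(\widehat{\mathbf x})-V^\star]\ge cM\nu^{-1}e^{-\nu T}\ge c\,\Delta\,e^{-\nu T}.$$

The same bound holds for some fixed $\sigma$. This proves (a). ∎

### F. Remaining proofs

***Proof of Theorem 5.*** Here $K$ and the implied constants may depend on $\theta,L,\kappa,\Delta,\rho$.

*Upper bounds.* Let $E_s\triangleq\mathbb E[V(\mathbf x^s)-V^\star]$. Inequalities (9) and (10), the Hölderian bound and Jensen's inequality give

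$$E_s\le4(E_s-E_{s+1})+Km^{-1-2\theta}(E_s-E_{s+1})^\theta .$$

So either $E_{s+1}\le\frac78E_s$ or $E_s^{1-\theta}\le2Km^{-1-2\theta}$. Put $\Delta_s\triangleq(\frac78)^s\Delta$, and in step $s$ use $R=512\rho\beta m$ with

$$m=\Big\lceil\big(2K\Delta_{s+1}^{\theta-1}\big)^{1/(1+2\theta)}\Big\rceil .$$

Since $E_{s+1}\le E_s$, induction gives $E_s\le\Delta_s$. Summing the radii until $\Delta_s\le\epsilon\Delta$ gives $O(\beta\epsilon^{-(1-\theta)/(1+2\theta)})$ rounds.

On an arbitrary graph, iterate $\mathsf P$. By (6), successive gaps satisfy $E'\le K(E-E')^\theta$. So the gap falls from $2b$ to $b$ within $1+b(K/b)^{1/\theta}$ steps. Summing over dyadic $b$ gives $O(\epsilon^{-(1-\theta)/\theta})$ rounds.

*Lower bounds.* Use the instances of Theorems 2 and 3(a) with $\nu=1/(T+1)$. Rescale them so that the Lipschitz constant is $L$ and the bound on the initial gap is $C\epsilon\Delta$, which is at most $\Delta$ for small $\epsilon$. If $C$ is large enough, every $T$-local algorithm has expected error above $\epsilon\Delta$ on some member of each family.

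Let $d$ denote the distance to the solution. On the initial sublevel set, (16) and (21) give, respectively,

$$d\le K\min\{\nu^{-3/2}r,\ (\epsilon/\nu)^{1/2}\},\qquad d\le K\min\{\nu^{-1/2}r,\ \epsilon^{1/2}\}.$$

Bounding each minimum by a weighted geometric mean yields

$$d\le K\nu^{-(1+2\theta)/2}\epsilon^{(1-\theta)/2}\,r^\theta,\qquad d\le K\nu^{-\theta/2}\epsilon^{(1-\theta)/2}\,r^\theta .$$

So the instances belong to the class when $T+1$ is at most a small multiple of $\epsilon^{-(1-\theta)/(1+2\theta)}$ in the first case, and of $\epsilon^{-(1-\theta)/\theta}$ in the second. ∎

***Proof of Proposition 6.*** Let every agent store all the data it reads. By induction on $t$, from iteration $t(B+D)$ on, each memory contains the data within distance $t$. Since $D\le B$, this proves the first claim.

For the converse, color the agents greedily with at most $\rho^2$ colors, so that agents within two hops of each other have different colors. In each period of length $B$, activate the agents color by color, and repeat the last agent until the period ends. Every window of $B$ iterations then contains all agents. Distinct agents of one color do not read each other, so information travels at most two hops per color and $2\rho^2$ hops per period. ∎

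***Proof of Remark 7.*** Put $E=V(\mathbf x^s)-\bar V$. If $\Gamma\ge E/4$, there is nothing to prove. Otherwise (9) gives $r(\mathbf p^t)^2\le2\bar LE$. For small $E$, the local error bound then provides a stationary point $\mathbf y$ with $\|\mathbf y-\mathbf p^t\|\le\kappa r(\mathbf p^t)$. By stationarity of $\mathbf y$ and the descent lemma,

$$V(\mathbf y)\le V(\mathbf p^t)+\tfrac{\bar L}2\|\mathbf y-\mathbf p^t\|^2\le\bar V+(1+\rho^2Q^2)E .$$

By coercivity and the separation condition, there are only finitely many stationary values below $\bar V+1$. So $V(\mathbf y)\le\bar V$ once $E$ is small enough. Now (9) and (10) give $E\le(4+\rho^2Q^2/m^3)\Gamma$. ∎
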